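# UNIQUENESS OF EQUILIBRIUM PRICES IN A LINEAR MULTICOMMODITY SPATIAL MODEL: $\ell_r$-MONOTONICITY AND TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear spatial equilibrium model with $K$ commodities. The regions have arbitrary sizes, and their slope matrices come from a compact irreducible set $\mathcal S$ of P-matrices. Take any class of networks of unbounded treewidth, such as the square grids. We prove that prices are unique in all markets on these networks with slopes in $\mathcal S+\varepsilon I$, for every $\varepsilon>0$, if and only if $\mathcal S$ is monotone in a common weighted $\ell_r$ norm for some $1\le r\le\infty$. No exponent in $(1,\infty)$ can be omitted, although $r=2$ suffices for a single matrix. For each $K\ge3$ the criterion fails on every class of bounded treewidth. Thus, for three or more commodities, treewidth determines exactly when monotonicity is necessary.

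## 1. INTRODUCTION

In [14], Pang and Lee solved Glassey's single commodity spatial model [8] as a linear complementarity problem. Their method rests on a property of its matrix: a principal minor is positive if the corresponding arcs form a forest, and is zero otherwise. They proposed extending the technique to more general models of the Samuelson–Takayama–Judge type [17, 18]. With several commodities, however, the slope of a regional market becomes a matrix, which need not be symmetric. The forest property can then fail, and so can the uniqueness of prices, even if every region is well behaved in isolation. The usual remedy is to assume monotonicity. (See Dafermos and Nagurney [5], and Pang [13] for complementarity methods.)

Our purpose is to find what must be assumed, and how the answer depends on the network. We consider a scale of conditions indexed by $r\in[1,\infty]$. Column diagonal dominance, monotonicity and row diagonal dominance, each up to positive weights, are the cases $r=1,2,\infty$. Any condition on the scale, if it holds strictly, gives unique prices on every network. We prove two results about the converse.

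* If a compact irreducible set of P-matrices satisfies none of the conditions, even weakly, then uniqueness fails on **every** network of sufficiently large treewidth, for suitable market data. It fails on square grids with all transportation costs equal to one (Theorem 10).
* For every $K\ge3$ and every $t$, there is an irreducible pair of $K\times K$ P-matrices which satisfies none of the conditions and yet gives unique prices on **all** networks of treewidth at most $t$, however many regions they have (Theorem 11).

The closest earlier work known to us is that of Aminzare and Sontag [2], who showed that contraction in a diagonally weighted $\ell_r$ norm survives diffusive coupling. Our sufficiency statement is the counterpart of theirs for markets; the contribution here is the necessity and its exact range. Allen, Arkolakis and Li [1] give uniqueness conditions independent of geography for a different family of spatial models. Milchtaich [12] relates uniqueness to topology in traffic networks. For a single matrix the condition $r=2$ is diagonal semistability, whose strict form was characterized by Barker, Berman and Plemmons [3] and by Kraaijevanger [11].

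Section 2 sets up the model and proves sufficiency. Section 3 extends the determinant formula of [14] and reduces uniqueness to the signs of certain determinants. Sections 4 and 5 treat large and bounded treewidth, and end with the principal result, Theorem 15. Section 6 gives three specializations and some concluding remarks. An appendix shows that all the intermediate exponents are needed.

## 2. PRELIMINARIES

**2.1 Model Formulation.** A *network* is a finite connected graph $G$. Its vertices are regions, and each edge provides two opposite arcs. Throughout, $\mathcal S$ is a nonempty compact set of $K\times K$ P-matrices, that is, matrices with positive principal minors. We write $\mathcal S_\varepsilon=\{S+\varepsilon I:S\in\mathcal S\}$. We call $\mathcal S$ *irreducible* if the digraph on the commodities with an arc $k\to l$ whenever some $S\in\mathcal S$ has $S_{kl}\ne0$ is strongly connected.

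An *$\mathcal S$-market* on $G$ gives each region $\alpha$ a size $w_\alpha>0$, a slope $S_\alpha\in\mathcal S$ and an intercept $a_\alpha\in\mathbb R^K$. It gives each arc a cost $c^k_{\alpha\beta}\ge0$ for each commodity $k$. An equilibrium consists of prices $p$, net imports $y$ and flows $x$ such that

$$y_\alpha=w_\alpha S_\alpha(a_\alpha-p_\alpha),\tag{1a}$$

$$y^k_\alpha=\sum_\beta x^k_{\beta\alpha}-\sum_\beta x^k_{\alpha\beta},\tag{1b}$$

$$x^k_{\alpha\beta}\ge0,\qquad p^k_\alpha+c^k_{\alpha\beta}-p^k_\beta\ge0,\qquad x^k_{\alpha\beta}(p^k_\alpha+c^k_{\alpha\beta}-p^k_\beta)=0.\tag{1c}$$

For $K=1$ these are the conditions of [14]. We say that $\mathcal S$ is *determinate on $G$* if every $\mathcal S$-market on $G$ has exactly one equilibrium price vector.

Write (1b) as $y=Ax$, and let $W$ be block diagonal with blocks $w_\alpha S_\alpha$. Then $p=a-W^{-1}Ax$, and (1) becomes

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0,\tag{2}$$

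where $q=c-A^Ta$ and $M=A^TW^{-1}A$.

We use the following facts from [4, Chapter 3]. If $T$ is a P-matrix and $z\ne0$, then $z_i(Tz)_i>0$ for some $i$. If $z_i(Tz)_i<0$ for every $i$, then $T$ has a negative principal minor. Finally, suppose that $z_i(M^Tz)_i\le0$ for all $i$ forces all these products to vanish. Then $M$ is called row sufficient, and (2) has a solution whenever its inequalities are feasible.

**2.2 Monotonicity with Exponent $r$.** For $1<r<\infty$, we call $\mathcal S$ *$r$-monotone* if there is a vector $d>0$ such that

$$\sum_k d_k\operatorname{sgn}(u_k)|u_k|^{r-1}(Su)_k\ge0\qquad(S\in\mathcal S,\ u\in\mathbb R^K).\tag{3}$$

For $r=1$ and $r=\infty$ we require, respectively,

$$d_lS_{ll}\ge\sum_{k\ne l}d_k|S_{kl}|\quad\text{for all }l,\qquad\qquad d_kS_{kk}\ge\sum_{l\ne k}|S_{kl}|d_l\quad\text{for all }k,$$

again with one $d>0$ for all $S\in\mathcal S$. The first of these implies (3) with $r=1$. The property is *strict* if the inequalities are strict, with $u\neq0$ in (3). If $\mathcal S$ is $r$-monotone, then $\mathcal S_\varepsilon$ is strictly $r$-monotone for every $\varepsilon>0$.

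The associated norm is $\|u\|=(\sum_kd_k|u_k|^r)^{1/r}$, or $\max_k|u_k|/d_k$ if $r=\infty$. On a network we use the norm $(\sum_\alpha w_\alpha\|p_\alpha\|^r)^{1/r}$, or $\max_\alpha\|p_\alpha\|$.

**Proposition 1.** *A strictly $r$-monotone set is determinate on every network.*

*Proof.* There are $h>0$ and $\gamma<1$ with $\|I-hS\|\le\gamma$ for all $S\in\mathcal S$. For $r=1,\infty$ this follows from the formulas for the operator norm. Otherwise, the derivative of $\|u-hSu\|^r$ in $h$ is continuous, and at $h=0$ it is negative on the compact set $\{\|u\|=1\}\times\mathcal S$.

Let $\Pi^k$ be the projection onto $\{v:v_\beta-v_\alpha\le c^k_{\alpha\beta}\text{ on all arcs}\}$ in the inner product weighted by $w$. By the Kuhn–Tucker conditions, the equilibrium prices are the fixed points of

$$p\longmapsto\Pi\big((p_\alpha+hS_\alpha(a_\alpha-p_\alpha))_\alpha\big),\tag{4}$$

where $\Pi$ applies $\Pi^k$ to commodity $k$.

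Each $\Pi^k$ is continuous and piecewise affine. Its linear parts take $w$-weighted averages over the components of a set of arcs. By Jensen's inequality, $\Pi$ is nonexpansive in the network norm. Hence (4) contracts by the factor $\gamma$. Q.E.D.

One step of (4) solves $K$ single commodity problems of the kind treated in [14], and $\gamma$ depends only on $\mathcal S$.

**2.3 Treewidth.** A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. We use the theorem of Robertson and Seymour [15] that each square grid is a minor of every graph of sufficiently large treewidth.

## 3. BASIC PROPERTIES OF A COALITION MATRIX

A *coalition structure* is a finite set of regions, with sizes and slopes, together with a partition of the regions into *$k$-coalitions* for each commodity $k$. It is *carried by $G$* if the regions are the vertices of $G$ and every coalition is connected in $G$.

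Write $\kappa(i)$ for the commodity of coalition $i$. The *coalition matrix* $H$ has entries

$$H_{ij}=\sum_{\alpha\in i\cap j}w_\alpha(S_\alpha)_{\kappa(i)\kappa(j)}.$$

Thus $H=Z^TWZ$, where column $i$ of $Z$ is the indicator of $\{(\alpha,\kappa(i)):\alpha\in i\}$.

Call a set $J$ of flow variables a *forest* if the arcs of each commodity contain no undirected cycle. Two opposite arcs count as a cycle. The components of a forest define a coalition structure carried by $G$, and every such structure arises in this way. The next formula extends Corollary 6 of [14].

**Proposition 2.** *If $J$ is a forest with coalition matrix $H$, then $\det M_{JJ}=\det H/\det W$.*

*Proof.* Let $A_J$ consist of the columns of $A$ in $J$. Let $R$ have one unit column for each coalition, selecting one of its regions. The square matrix $U=[A_J\ R]$ has determinant $\pm1$, and $Z^TU=[0\ I]$. So the last rows of $U^{-1}$ are $Z^T$.

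The matrix $U^TW^{-1}U$ therefore has leading block $M_{JJ}$, and its inverse has trailing block $H$. Jacobi's identity for complementary minors gives the formula. Q.E.D.

**Lemma 3.** *Let a structure carried by $G$ have $\det H\le0$. Let costs $c\ge0$ and prices $p$ satisfy $A^Tp\le c$, and suppose that the components of the tight arcs are the coalitions. Then, for suitable sizes and intercepts, the market with these slopes and costs has a continuum of equilibrium prices.*

*Proof.* Number the regions, and call the first region of a coalition its leader. Give region $\alpha$ the size $\eta^\alpha$, divide each row of the coalition matrix by the size of its leader, and let $\eta\downarrow0$. A row with leader $\alpha$ retains entries only in columns containing $\alpha$, whose leaders are at most $\alpha$. The limit is block triangular, and its diagonal blocks are principal submatrices of the $S_\alpha$.

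So some sizes give a positive determinant. By continuity, some positive sizes give $Hz=0$ with $z\ne0$.

Let $x$ be one on the tight arcs and zero elsewhere, and put $a=p+W^{-1}Ax$. The vector $-WZz$ sums to zero on each coalition, so it equals $A\xi$ for some $\xi$ supported on the tight arcs. Then $(p+sZz,\ x+s\xi)$ is an equilibrium for all small $|s|$. Q.E.D.

The following is a network form of Robinson's coherent orientation criterion [16].

**Theorem 4.** *For a network $G$ the following are equivalent.*

*(a) $\mathcal S$ is determinate on $G$.*

*(b) Every coalition structure carried by $G$, with slopes in $\mathcal S$, has $\det H>0$.*

*(c) In every $\mathcal S$-market on $G$, $\det M_{JJ}>0$ for every forest $J$.*

*Proof.* Proposition 2 shows that (b) and (c) are equivalent. If (b) fails, apply Lemma 3 with $p=0$, cost zero inside coalitions and cost one elsewhere. So (a) implies (b).

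Assume (b) and (c), and suppose that $\xi_e(M\xi)_e\le0$ for every $e$. Cancelling cycles gives a vector $\xi'$ supported on a forest $J$, with $A\xi'=A\xi$, whose nonzero entries have the signs of those of $\xi$. Then $\xi'_e(M\xi')_e\le0$ for every $e$. Since $M_{JJ}$ is a P-matrix, $\xi'=0$, and so $A\xi=0$. Applying this to the difference of two solutions of (2) proves that prices are unique.

The same argument applies to $M^T$, so $M$ is row sufficient. By (b), $\sum_\alpha w_\alpha S_\alpha$ is nonsingular. Hence some price vector common to all regions makes the net imports sum to zero. Nonnegative flows can deliver these imports, since $G$ is connected and has arcs in both directions. Thus (2) is feasible, and so solvable. Q.E.D.

**Lemma 5.** *Suppose that $z_i(Hz)_i<0$ for every coalition $i$. Add to each coalition one new region, which forms a singleton for all other commodities. For suitable sizes of the new regions, the new coalition matrix has negative determinant.*

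*Proof.* Some principal minor of $H$ is negative. So $\det(H+D)<0$ for a positive diagonal $D$ that is small on the indices of that minor and large elsewhere.

Give the new regions any slope $S\in\mathcal S$, and eliminate their singletons by a Schur complement. The eliminated block has positive determinant. A new region of size $w$ in a $k$-coalition $i$ adds $w/(S^{-1})_{kk}>0$ to $H_{ii}$ and changes nothing else. Choose the sizes so that the Schur complement is $H+D$. Q.E.D.

## 4. NETWORKS OF LARGE TREEWIDTH

We first construct a coalition structure without regard to the network. Throughout this section, **$\mathcal S$ is irreducible and is not $r$-monotone for any $r\in[1,\infty]$.** In particular $K\ge2$.

**Theorem 6.** *There are a coalition structure with slopes in $\mathcal S$ and a vector $z$ such that $z_i(Hz)_i<0$ for every $i$.*

A *probe* is a triple $(w,S,u)$ with $w>0$, $S\in\mathcal S$ and all $u_k\ne0$. Its *$k$-level* is $|u_k|$, and its *$k$-coefficient* is $w\operatorname{sgn}(u_k)(Su)_k$. A finite list of probes is *negative at $s\in\mathbb R$* if

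$$F_k=\sum_{(w,S,u)}w\operatorname{sgn}(u_k)(Su)_k\,|u_k|^s<0\qquad\text{for every }k.$$

The proof uses three lemmas. The first two supply a list for each exponent, and the third combines these lists.

**Lemma 7.** *For every real $s$, some list is negative at $s$.*

*Proof.* The vectors $F$ obtained from lists form a convex cone. If it misses the open negative orthant, separation gives $d\ge0$, $d\ne0$, with

$$\sum_kd_k\operatorname{sgn}(u_k)|u_k|^s(Su)_k\ge0\quad\text{for all probes}.\tag{5}$$

Suppose that $d$ has a zero entry. Irreducibility gives $k,l,S$ with $d_k>0=d_l$ and $S_{kl}\ne0$. The left side of (5) is then affine in $u_l$, and its slope is nonzero for at least one sign of $u_k$. This is impossible, so $d>0$.

If $s>0$, then (5) extends by continuity to all $u$, and $\mathcal S$ is $(s+1)$-monotone.

If $s=0$, put $u_l=1$ and let the other $u_k$ tend to zero with $u_kS_{kl}\le0$. This shows that $\mathcal S$ is $1$-monotone.

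If $s<0$, take $S_{kl}\ne0$ with $l\ne k$. Fix the entries other than $u_k$ so that $\sum_{j\ne k}S_{kj}u_j<0$, and let $u_k\downarrow0$. The left side of (5) tends to $-\infty$.

Each case is a contradiction. Q.E.D.

**Lemma 8.** *There are lists $\mathcal P^+$ and $\mathcal P^-$ of $K$ probes with the following property. For each $k$, the $k$-th probe has a negative $k$-coefficient, and its $k$-level is strictly the largest in the case of $\mathcal P^+$ and strictly the smallest in the case of $\mathcal P^-$.*

*Proof.* For $\mathcal P^-$, choose $S$ with a nonzero off-diagonal entry in row $k$. Take $u_k>0$ small, and $u_l=\pm1$ with $S_{kl}u_l\le0$ for $l\ne k$.

For $\mathcal P^+$, let $\gamma$ exceed all diagonal entries of members of $\mathcal S$. On the unit simplex define

$$f_k(v)=\gamma v_k+\max_{S\in\mathcal S}\Big(\sum_{l\ne k}|S_{kl}|v_l-S_{kk}v_k\Big).$$

The map $f$ is continuous, nonnegative and nowhere zero. Brouwer's theorem, applied to $f/\|f\|_1$, gives $f(v)=\lambda v$. If $v_k=0$, then $S_{kl}v_l=0$ for all $S$ and $l$. Irreducibility therefore forces $v>0$.

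Since $\mathcal S$ is not $\infty$-monotone, $\lambda>\gamma$. So for each $k$ some $S$ has $\sum_{l\ne k}|S_{kl}|v_l>S_{kk}v_k$. Take $u_k=v_k$, and $u_l=\pm(1-\eta)v_l$ with $S_{kl}u_l\le0$ for $l\neq k$, where $\eta>0$ is small. Q.E.D.

**Lemma 9.** *There is a nonempty list in which, for every $k$ and every $k$-level that occurs, the $k$-coefficients at that level have a negative sum.*

*Proof.* Choose $s_0>0$ so that $\mathcal P^+$ is negative on $[s_0,\infty)$ and $\mathcal P^-$ on $(-\infty,-s_0]$. The strict gaps in Lemma 8 allow the same $s_0$ to work after small changes of the vectors $u$. By Lemma 7 and compactness, $[-s_0,s_0]$ can be divided into finitely many closed intervals, each with a list negative throughout it.

Perturb these finitely many probes, preserving all these properties, so that every level is an integer power of one number $\omega>1$. This is possible for $\omega$ close to one. Each $F_k$ is now a Laurent polynomial in $\zeta=\omega^s$.

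Joining lists adds their polynomials. Replacing every $(w,S,u)$ by $(hw\omega^{-n},S,\omega^nu)$, with $h>0$, multiplies them by $h\zeta^n$.

We have points $0<\zeta_1<\dots<\zeta_m$ and polynomial vectors $F^0,\dots,F^m$ that are negative on

$$(0,\zeta_1],\quad[\zeta_1,\zeta_2],\quad\dots,\quad[\zeta_m,\infty),$$

respectively. We join them from left to right. Suppose that $F$ is negative on $(0,\zeta_j]$. For large $n$,

$$F+(\zeta/\zeta_j)^nF^j$$

is negative there and on the next interval. Indeed, both terms are negative in a neighbourhood of $\zeta_j$. To the left of that neighbourhood, $|F^j_k/F_k|$ is bounded by a constant times a fixed power of $1/\zeta$, so the first term dominates uniformly. To its right, within the next interval, $|F_k/F_k^j|$ is bounded by a constant times a fixed power of $\zeta$, so the second term dominates uniformly.

We also take $n$ so large that all new levels exceed all old ones. In the final list, each $F_k$ is negative on $(0,\infty)$. Its lowest and highest $k$-levels each belong to a single probe, coming from $\mathcal P^-$ and $\mathcal P^+$, with a negative coefficient. They therefore correspond to the lowest and highest nonzero terms of $F_k$.

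Pólya's theorem [9, Theorem 56] implies that if a polynomial of degree $D$ is positive on $[0,\infty)$, then its product with $(1+\zeta)^n$ has all $D+n+1$ coefficients positive for large $n$. Apply this to each $-F_k$ divided by its lowest power of $\zeta$. The list corresponding to $(1+\zeta)^nF$ has the required property. Q.E.D.

This passage from pointwise signs to signs of coefficients is in the spirit of Einsiedler, Mouat and Tuncel [7].

*Proof of Theorem 6.* For each probe $(w,S,u)$ in Lemma 9, create two regions of size $w$ and slope $S$, marked with $u$ and $-u$. Put regions in the same $k$-coalition when their marks have the same $k$-th entry, and let $z_i$ be that entry. A probe of $k$-level $|z_i|$ contributes exactly one region to $i$. So $\operatorname{sgn}(z_i)(Hz)_i$ is the sum of the $k$-coefficients at that level, which is negative. Q.E.D.

**Theorem 10.** *Let $\mathcal S$ be irreducible and not $r$-monotone for any $r\in[1,\infty]$. There are $t$ and $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, every network of treewidth at least $t$ has an $\mathcal S_\varepsilon$-market with a continuum of equilibrium prices. The costs can be symmetric and the same for all commodities. On every sufficiently large square grid they can all equal one.*

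*Proof.* Theorem 6 and Lemma 5 give a structure with $\det H<0$. Choose $\varepsilon_0$ so that this persists when $\varepsilon I$ is added to the slopes, for $0\le\varepsilon\le\varepsilon_0$.

Place its regions at distinct integer points of the plane. For each $k$, draw pairwise disjoint polygonal trees, one through the points of each $k$-coalition. They can be drawn successively, because finitely many disjoint polygonal trees and points do not separate the plane. Trees of different commodities may cross.

Cover the drawing by a fine square grid whose vertices include these points. Replace each tree by the corners of the closed cells that it meets. These vertex sets are connected. For a fine enough grid, those belonging to one commodity are disjoint and nonadjacent. Take them as coalitions, and make all remaining vertices singletons.

Give each new vertex size $\eta$ and any slope in $\mathcal S_\varepsilon$. Divide the singleton rows of the coalition matrix by $\eta$ and let $\eta\downarrow0$. The limit is block triangular, and its diagonal blocks are $H$ and principal submatrices of slopes. So the determinant is negative for small $\eta$.

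For each commodity, assign prices $\pm\frac12$ in a chessboard pattern on the large coalitions, and price zero on the singletons. With unit costs, the components of the tight arcs are exactly the coalitions. Lemma 3 applies. A larger grid is handled by adding singletons.

Finally, let $G$ have treewidth large enough to contain this grid as a minor. Since $G$ is connected, we may take the branch sets of the minor to partition its vertices. Give each branch set the slope, prices and coalitions of its grid vertex, and divide the size among its members. The coalition matrix is unchanged. Use cost zero inside branch sets, one between branch sets adjacent in the grid, and two elsewhere. Lemma 3 applies again. Q.E.D.

## 5. NETWORKS OF BOUNDED TREEWIDTH

**Theorem 11.** *For every $K\ge3$ and every $t$, there is an irreducible pair $\mathcal S=\{S,S'\}$ of $K\times K$ P-matrices which is not $r$-monotone for any $r\in[1,\infty]$, although $\mathcal S_\varepsilon$ is determinate on every network of treewidth at most $t$ for every $\varepsilon\ge0$.*

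Divide the commodities into the groups $K_1=\{1,2\}$ and $K_2=\{3,\dots,K\}$. Fix an irrational $\theta\in(0,1)$ and put

$$(\pi_1,\pi_2)=(\theta,1-\theta),\qquad(\sigma_1,\sigma_2)=(1-\theta,-\theta),$$

$$\pi_k=\frac1{K-2},\qquad\sigma_k=0\qquad(k\in K_2).$$

On each group, $\sum\pi_k=1$ and $\sum\pi_k\sigma_k=0$. Let $g_k=e^{-\sigma_k/2}$. For a parameter $b>0$ define

$$S_{kk}=\frac{\pi_k}{2g_k^2}\quad(\text{all }k),\qquad S_{kl}=-\frac{b\,\pi_k\pi_l}{g_kg_l}\quad(k\in K_1,\ l\in K_2),$$

$$S'_{kk}=\frac{\pi_k}2\quad(\text{all }k),\qquad S'_{kl}=-b\,\pi_k\pi_l\quad(k\in K_2,\ l\in K_1).$$

All other entries are zero. Both matrices are triangular with positive diagonal, and the pair is irreducible.

We shall see that monotonicity is lost as soon as $b>1$. On the other hand, a failure of uniqueness near $b=1$ produces a random walk on the coalitions which spreads out both forward and backward in time. Bounded treewidth leaves no room for such a walk.

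**Lemma 12.** *If $b>1$, the pair is not $r$-monotone for any $r$.*

*Proof.* Suppose that it is, with weights $d$, and let $D_j=\prod_{k\in K_j}d_k^{\pi_k}$.

For $r<\infty$, insert $S$ and $u_k=(g_k^2/d_k)^{1/r}$ in (3). The inequality of arithmetic and geometric means gives

$$1\ge b\Big(\sum_{k\in K_1}\pi_k\frac{g_k}{u_k}\Big)\Big(\sum_{l\in K_2}\pi_l\frac{u_l}{g_l}\Big)\ge b\,(D_1/D_2)^{1/r}.$$

The same calculation for $S'$ gives $1\ge b(D_2/D_1)^{1/r}$. Hence $b\le1$.

For $r=\infty$, geometric means of the row inequalities give $D_1\ge2bD_2$ and $D_2\ge2bD_1$. Hence $b\le\frac12$. Q.E.D.

Consider a coalition structure with slopes $S,S'$. Its *coalition graph* joins two coalitions when they share a region. Put

$$\Delta_{\alpha k}=w_\alpha(S_\alpha)_{kk},\qquad\Delta_i=\sum_{\alpha\in i}\Delta_{\alpha\kappa(i)}.$$

A *passage* is a triple $e=(\alpha,k,l)$ with $(S_\alpha)_{kl}<0$. It leads from the $k$-coalition of $\alpha$ to its $l$-coalition, and has weight

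$$C_e=2\sqrt{\Delta_{\alpha k}\Delta_{\alpha l}\pi_k\pi_l}.$$

Then $H=\Delta-bC$, where $\Delta=\operatorname{diag}(\Delta_i)$ and $C_{ij}$ is the total weight of the passages from $i$ to $j$. Let $\rho$ be the spectral radius of $\Delta^{-1}C$. It does not depend on $b$.

A *$\delta$-walk* is a stationary Markov chain $(X_n)$ along the edges of the coalition graph whose commodities alternate between the two groups, together with a real function $\Lambda$ on its states, such that

$$\mathbb E\sum_l\big|\Pr(\kappa(X_{\pm1})=l\mid X_0)-\pi_l\big|\le\delta,\tag{6}$$

$$\Pr\big(|\Lambda(X_1)-\Lambda(X_0)-\sigma_{\kappa(X_1)}|>\delta\big)\le\delta.\tag{7}$$

In (6) both signs are required, and $l$ runs over the group opposite to that of $X_0$. The time reversal of a $\delta$-walk is again a $\delta$-walk, with $\sigma_\kappa-\Lambda$ in place of $\Lambda$.

**Lemma 13.** *For every $\delta>0$ there is $\rho_0\in(0,1)$ such that every coalition structure with $\rho>\rho_0$ has a $\delta$-walk.*

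*Proof.* We use the relation between a Perron root and relative entropy, as in Donsker and Varadhan [6]. Choose an irreducible principal block of $\Delta^{-1}C$ with spectral radius $\rho>0$. Let $v,z$ be its left and right Perron vectors, extended by zero and normalized by $\sum_iv_iz_i=1$. Put $m_i=v_iz_i$ and $h_i=m_i/\Delta_i$.

For a passage $e=(\alpha,k,l)$ from $i$ to $j$, define

$$\mu_e=\frac{v_iC_ez_j}{\rho\Delta_i},\qquad\nu^+_e=2\Delta_{\alpha k}h_i\pi_l,\qquad\nu^-_e=2\Delta_{\alpha l}h_j\pi_k.$$

The $\mu$-mass leaving $i$ and the $\mu$-mass entering $i$ both equal $m_i$. So $\mu$ is a probability distribution and defines a stationary Markov chain.

Each pair $(\alpha,k)$ occurs either only as a tail or only as a head of passages, and it is paired with the whole opposite group. Hence

$$\sum_e(\nu_e^++\nu_e^-)=2\sum_i\Delta_ih_i=2.$$

On the support of $\mu$,

$$\frac{\mu_e^2}{\nu_e^+\nu_e^-}=\frac1{\rho^2}\cdot\frac{h_i}{h_j}\cdot\frac{z_j^2}{z_i^2}.$$

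Take logarithms and average with respect to $\mu$. The terms in $h$ and $z$ cancel by stationarity. It follows that the relative entropy of the probability vector $\frac12(\mu,\mu)$ with respect to $\frac12(\nu^+,\nu^-)$ is $\log(1/\rho)$. In particular $\rho\le1$, and Pinsker's inequality [10] gives

$$\|\mu-\nu^+\|_1+\|\mu-\nu^-\|_1\le\eta,\qquad\eta=\sqrt{8\log(1/\rho)}.\tag{8}$$

The $\nu^+$-mass leaving any coalition is divided among the next commodities exactly in the proportions $\pi$. The same holds backward for $\nu^-$. Thus (8) bounds the left side of (6) by $2\eta$, for both signs.

On the block, put $\Lambda(i)=\log h_i+\sigma_{\kappa(i)}$. For either slope, the definitions give

$$\nu_e^-/\nu_e^+=(h_j/h_i)\,e^{-\sigma_k}=\exp\big(\Lambda(j)-\Lambda(i)-\sigma_l\big).$$

By (8) and Markov's inequality, both ratios $\nu^\pm_e/\mu_e$ lie within $\sqrt\eta$ of one, except on a set of $\mu$-probability at most $\sqrt\eta$. So (6) and (7) hold once $\eta$ is small enough in terms of $\delta$ alone. Q.E.D.

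**Lemma 14.** *For every $\tau$ there is $\delta>0$ such that a coalition graph having a tree decomposition with bags of size at most $\tau$ has no $\delta$-walk.*

*Proof.* Root the decomposition, and let $B(v)$ be the bag nearest the root that contains the vertex $v$. Order the vertices linearly so that $v'<v$ whenever $B(v')$ is deeper than $B(v)$. We claim:

(*) If $v'$ is joined to $v$ by a path of vertices $\le v$, then every path from $v'$ to a vertex $\ge v$ meets $B(v)$.

The bags meeting the first path form a subtree that contains $B(v)$ and has no shallower node. So they lie at or below $B(v)$. A path from $v'$ that avoids $B(v)$ therefore has all its bags strictly below $B(v)$, and all its vertices are smaller than $v$. This proves (*).

Put $m=3\tau+1$, $R=8m$ and $L=2mn$, where $n\ge2$ will be chosen below. Suppose that there is a $\delta$-walk. Run a *trunk* $X_0,\dots,X_L$, and let $v$ be its largest vertex. After reversing time if necessary, $v$ is visited during $[L/2,L]$ with probability at least $\frac12$.

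At each time $jn$, $1\le j\le m$, launch $R$ conditionally independent continuations from $X_{jn}$, and run them until time $L$. Call them *branches*. Given the trunk up to time $jn$, its remainder and these $R$ branches are exchangeable. So the probability that the remainder has a strictly larger maximum than all $R$ branches is at most $1/(R+1)$.

Consequently, with probability at least $\frac12-\frac m{R+1}>\frac38$, each launch time has a branch that reaches a vertex $\ge v$. By (*), all these branches meet $B(v)$. Since $m>3\tau$, four branches with distinct launch times then visit a common vertex.

We now show that this event has smaller probability. The experiment has at most $T=L(1+mR)$ steps, each with the stationary one-step distribution. By (7), with probability at least $1-T\delta$, every step changes $\Lambda$ by the prescribed $\sigma$ up to an error $\delta$.

For a position on a branch, count the steps along its history from time zero. Let $n_1$ of them enter commodity 1, and let $n'$ enter the group $K_1$. On the event just described, its value of $\Lambda$ is within $L\delta$ of

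$$\Lambda(X_0)+n_1-\theta n'.$$

Since $\theta$ is irrational, the numbers $n_1-\theta n'$ with $0\le n_1\le n'\le L$ are distinct. Require $2L\delta$ to be smaller than their least separation. Two positions at the same vertex then have the same $n_1$ and $n'$. Their times have the same parity, because the groups alternate, and so their times are equal.

Let $E$ be the event that four branches with distinct launch times have the same count $n_1$ at some common time. We have proved that

$$\Pr(E)\ge\tfrac38-T\delta.\tag{9}$$

The event $E$ depends only on the commodities visited. By (6), these can be coupled, one step at a time, to commodities that are independent with laws $\pi$ given the group of $X_0$. The coupling fails with probability at most $T\delta$.

In the independent model, fix four branches with distinct launch times, and consider the time $s\ge0$ steps after the last launch. Condition on the trunk and the last branch. The other three counts have independent binomial increments, each with parameter $\theta$ and at least $\lfloor(n+s)/2\rfloor$ trials. Each takes a prescribed value with probability at most $c_\theta(n+s)^{-1/2}$. Hence

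$$\Pr(E)\le T\delta+(mR)^4c_\theta^3\sum_{s\ge0}(n+s)^{-3/2}.$$

Choose $n$ so that the last term is below $\frac18$. Then choose $\delta$ to meet the separation requirement and to make $T\delta<\frac18$. Both choices depend only on $\tau$ and $\theta$, and they contradict (9). Q.E.D.

*Proof of Theorem 11.* Let a structure be carried by a network of treewidth at most $t$. In a tree decomposition of the network, replace each region by its $K$ coalitions. Since coalitions are connected, this gives a tree decomposition of the coalition graph with bags of size at most $K(t+1)$.

By Lemmas 13 and 14, $\rho\le\rho_0<1$, where $\rho_0$ does not depend on the network, the sizes or the structure. Choose $1<b<1/\rho_0$. Then

$$\det H=\det\Delta\cdot\det(I-b\Delta^{-1}C)>0.$$

Adding $\varepsilon I$ to the slopes increases $\Delta$ and leaves $C$ fixed, so the determinant stays positive. Theorem 4 and Lemma 12 complete the proof. Q.E.D.

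We have now reached the principal result.

**Theorem 15.** *Let $K\ge3$, and let $\mathcal G$ be a class of networks. The following are equivalent.*

*(a) $\mathcal G$ has unbounded treewidth.*

*(b) For every compact irreducible set $\mathcal S$ of $K\times K$ P-matrices, $\mathcal S_\varepsilon$ is determinate on all members of $\mathcal G$ for all $\varepsilon>0$ if and only if $\mathcal S$ is $r$-monotone for some $r\in[1,\infty]$.*

*The implication from (a) to (b) holds for every $K$.*

*Proof.* Under (a), the two directions of (b) are Proposition 1 and Theorem 10. If (a) fails, Theorem 11 contradicts (b). Q.E.D.

## 6. SOME SPECIALIZATIONS

When all regions have the same slope, the scale of exponents collapses to the classical condition.

**Corollary 16.** *Let $S$ be an irreducible P-matrix, and let $\mathcal G$ have unbounded treewidth. Then $\{S+\varepsilon I\}$ is determinate on all members of $\mathcal G$ for all $\varepsilon>0$ if and only if $DS+S^TD$ is positive semidefinite for some positive diagonal $D$.*

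*Proof.* It suffices to show that an $r$-monotone $\{S\}$ is $2$-monotone. Suppose that it is not, and first let $r<\infty$. The argument of Lemma 7 at $s=1$ uses only irreducibility and the failure of $2$-monotonicity. It gives a matrix $Y=\sum wuu^T$ with $Y_{kk}>0$ and $(SY)_{kk}<0$ for all $k$.

Let $u$ be a centred Gaussian vector with covariance $Y$. Then

$$\mathbb E[(Su)_k\mid u_k]=\frac{(SY)_{kk}}{Y_{kk}}\,u_k.$$

So the left side of (3) has negative expectation, a contradiction.

If $r=\infty$, then $S^T$ is $1$-monotone, hence $2$-monotone. Inverting its weights shows that $S$ is $2$-monotone. Q.E.D.

The next result shows that the restriction $K\ge3$ in Theorem 15 cannot be removed, since cycles have treewidth two.

**Corollary 17.** *For $K=2$, statement (b) of Theorem 15 holds for the class of cycles.*

*Proof.* Sufficiency is Proposition 1. For necessity, suppose that $\mathcal S$ is not $r$-monotone for any $r$, and take the structure of Theorem 6. Each region has two coefficients. At least one is positive, since its slope is a P-matrix. If the other is negative, regard the region as an arc from the coalition with the positive coefficient to the coalition with the negative one. Its gain is the absolute value of the negative coefficient divided by the positive one.

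If no directed cycle had gain product above one, there would be potentials $v_i>0$ with $v_j\cdot\text{gain}\le v_i$ on every arc $i\to j$. Summing over regions would give $\sum_iv_i\operatorname{sgn}(z_i)(Hz)_i\ge0$, which is false.

Keep only a simple cycle with gain product above one. Resize its regions so that the coefficient sum is negative at each of its coalitions. Each coalition now consists of two consecutive regions. Insert between them the new region of Lemma 5.

The resulting structure has negative determinant and is carried by a cycle. The sign persists for small $\varepsilon$, and Theorem 4 applies. Q.E.D.

Finally we obtain a converse to the criterion of [2], for compartments of arbitrary sizes and with conductances that may depend on both the link and the species. Consider

$$w_\alpha\dot u^k_\alpha=-w_\alpha(S_\alpha u_\alpha)_k+\sum_{\beta\sim\alpha}\gamma^k_{\alpha\beta}(u^k_\beta-u^k_\alpha),\tag{10}$$

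where $w_\alpha>0$, $S_\alpha\in\mathcal S$ and $\gamma^k_{\alpha\beta}=\gamma^k_{\beta\alpha}\ge0$.

**Corollary 18.** *Let $\mathcal S$ be irreducible, and let $\mathcal G$ have unbounded treewidth. Every solution of every system (10) on $\mathcal G$ is bounded in forward time if and only if $\mathcal S$ is $r$-monotone for some $r\in[1,\infty]$. Otherwise, some such system has a positive real eigenvalue.*

*Proof.* Suppose that $\mathcal S$ is $r$-monotone. The proof of Proposition 1 gives $\|I-h(S+\varepsilon I)\|\le1$ for all small $h>0$. Passing to limits gives $\|e^{-sS}\|\le1$ for $s\ge0$. Diffusion alone acts on each species by stochastic matrices with invariant measure $w$, so it is also nonexpansive in the network norm. The Lie product formula shows that (10) is nonexpansive.

Otherwise, the proof of Theorem 10 and Proposition 2 give a forest $J$ with $\det M_{JJ}<0$ on a member of $\mathcal G$. Put conductance $\gamma$ on $J$ and zero elsewhere. For large $\gamma$,

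$$\det(W+\gamma A_JA_J^T)=\det W\cdot\det(I+\gamma M_{JJ})<0.$$

Dividing the rows by the sizes preserves this sign, so the resulting matrix has a negative real eigenvalue. Its negative is the matrix of (10). Q.E.D.

**Conclusion.** By Theorem 4, our results also describe how far the forest property of [14] extends to several commodities. For irreducible slopes and networks of unbounded treewidth, it extends exactly as far as $\ell_r$-monotonicity, up to an arbitrarily small diagonal shift.

Three questions remain. We have not decided determinacy of $\mathcal S$ itself when it is monotone only weakly. We have not classified all network classes for $K=2$. Nor have we found an explicit criterion to replace monotonicity at a given finite treewidth.

## APPENDIX

We show that no exponent in $(1,\infty)$ can be omitted from the criterion, already for two commodities. For $0<\theta<1$ let

$$\mathcal S=\left\{\begin{pmatrix}\theta&-1\\0&1-\theta\end{pmatrix},\ \begin{pmatrix}1-\theta&0\\-1&\theta\end{pmatrix}\right\}.$$

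For $1<r<\infty$, put $s=1-1/r$ and

$$Q=\Big(\frac\theta s\Big)^s\Big(\frac{1-\theta}{1-s}\Big)^{1-s}.$$

For the first matrix, (3) is equivalent to

$$\theta|u_1|^r+(1-\theta)(d_2/d_1)|u_2|^r\ge|u_1|^{r-1}|u_2|\quad\text{for all }u.$$

By the weighted inequality of arithmetic and geometric means, this holds exactly when $Q(d_2/d_1)^{1/r}\ge1$. The second matrix requires $Q(d_1/d_2)^{1/r}\ge1$. Suitable weights therefore exist exactly when $Q\ge1$. But $Q\le1$, with equality exactly when $s=\theta$.

The cases $r=1$ and $r=\infty$ would require $1-\theta\ge1$ and $\theta\ge1$, respectively. Hence this irreducible pair is $r$-monotone for $r=1/(1-\theta)$ and for no other exponent.

## REFERENCES

1. T. Allen, C. Arkolakis and X. Li, "On the equilibrium properties of network models with heterogeneous agents," NBER Working Paper 27837 (2020, revised 2023).
2. Z. Aminzare and E. D. Sontag, "Logarithmic Lipschitz norms and diffusion-induced instability," *Nonlinear Analysis* 83 (2013) 31–49; arXiv:1208.0326.
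3. G. P. Barker, A. Berman and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear and Multilinear Algebra* 5 (1978) 249–256.
4. R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).
5. S. Dafermos and A. Nagurney, "Sensitivity analysis for the general spatial economic equilibrium problem," *Operations Research* 32 (1984) 1069–1086.
6. M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proceedings of the National Academy of Sciences* 72 (1975) 780–783.
7. M. Einsiedler, R. Mouat and S. Tuncel, "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?" *Monatshefte für Mathematik* 140 (2003) 267–283.
8. C. R. Glassey, "A quadratic network optimization model for equilibrium single commodity trade flows," *Mathematical Programming* 14 (1978) 98–107.
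9. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952).
10. J. H. B. Kemperman, "On the optimum rate of transmitting information," *Annals of Mathematical Statistics* 40 (1969) 2156–2177.
11. J. F. B. M. Kraaijevanger, "A characterization of Lyapunov diagonal stability using Hadamard products," *Linear Algebra and its Applications* 151 (1991) 245–254.
12. I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Mathematics of Operations Research* 30 (2005) 225–244.
13. J. S. Pang, "Solution of the general multicommodity spatial equilibrium problem by variational and complementarity methods," *Journal of Regional Science* 24 (1984) 403–414.
14. J. S. Pang and P. S. C. Lee, "A parametric linear complementarity technique for the computation of equilibrium prices in a single commodity spatial model," Management Science Research Report 427, Carnegie-Mellon University (1978).
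15. N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *Journal of Combinatorial Theory, Series B* 41 (1986) 92–114.
16. S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research* 17 (1992) 691–714.
17. P. A. Samuelson, "Spatial price equilibrium and linear programming," *American Economic Review* 42 (1952) 283–303.
18. T. Takayama and G. G. Judge, *Spatial and Temporal Price and Allocation Models* (North-Holland, Amsterdam, 1971).
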